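\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A short proof of the wavelet risk bounds for power densities of size-biased data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the mean integrated square error bounds of Montoril, Pinheiro and Vidakovic for warped wavelet estimators of a power of a density under size-biased sampling. The weights in these estimators are positive, so all plug-in steps can be controlled by one relative error. The resulting inequality covers every power, and both the linear and the regularized estimators. It also removes the factor $2^J$ that multiplied the error of the pilot estimator. The original proof tacitly assumes that the warped target is periodically smooth. We make this condition explicit, show by examples that the stated rate can fail without it, and give the bound that holds in general. A small refinement yields the rate $n^{-2m/(2m+1)}$ for every power when the biased density is also smooth.
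\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Suppose that a probability density function (p.d.f.) $f$ on $[0,1]$ is to be estimated, but the chance of recording a value depends on its size. The data are then independent and identically distributed (i.i.d.) variables $Y_1,\ldots,Y_n$ with p.d.f.
\begin{equation}\label{eq:model}
g(y)=\frac{w(y)f(y)}{\mu},\qquad \mu=\int_0^1 w(x)f(x)\,dx,
\end{equation}
where $w$ is a known weighting function. Following Cox \cite{Cox}, one corrects the bias by giving $Y_i$ the weight $1/w(Y_i)$ and estimating $\mu$ by
\[
\hat\mu=\Big(\frac1n\sum_{i=1}^n\frac1{w(Y_i)}\Big)^{-1}.
\]

This correction has been combined with many smoothing methods. For example, \cite{Jones} uses kernels; \cite{Efromovich} obtains sharp minimax results with cosine series; and \cite{Chesneau,Ramirez,Cutillo} use wavelets. For direct samples, \cite{Pinheiro,Penev,Aya} expand $\sqrt f$ in a wavelet basis, which leads to non-negative density estimates. Warped wavelet bases are studied in \cite{KP} for regression with random design.

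Montoril, Pinheiro and Vidakovic \cite{MPV} bring these ideas together. They estimate $f^a$, $a\ge1/2$, in a warped basis, with the help of a pilot estimator $\hat g$ of $g$. Their main result is that, over a Sobolev ball of order $m$, the linear estimator at resolution level $J_0$ satisfies
\begin{equation}\label{eq:source}
\sup_f\E\norm{\hat f^a_{J_0}-f^a}_2^2\lesssim 2^{J_0}D_n+\frac{2^{J_0}}{n}+2^{-2mJ_0},
\end{equation}
where $D_n$ bounds $\sup_y|\hat g(y)-g(y)|^2$. This is their Theorem 2. Their Theorem 1 is the case $a=1$, in which $D_n$ is absent, and their Theorems 4 and 5 are the regularized versions. The proof in \cite{MPV}, the only one we know, estimates the errors due to $\hat g$, to sampling and to $\hat\mu$ by three separate arguments. It takes one step from \cite{Chesneau} and the approximation error from \cite{Restrepo}, and then treats regularization by a further calculation.

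The proof given here does not separate $\hat g$ from $\hat\mu$. Together they multiply each of $n$ positive weights by a factor within some $\varepsilon$ of one. The weighted mean of a function $u$ therefore moves by at most $\varepsilon$ times the weighted mean of $|u|$. After this observation, the only probabilistic fact needed is the variance of a sample mean. One argument of about a page proves the four theorems, the approximation error included, and it gives $D_n$ in place of $2^{J_0}D_n$.

Several ingredients are not new. For $a=1$ the factor is the single number $\hat\mu/\mu$, and the comparison with the true weights is used in \cite{Efromovich,Chesneau}. The change of variables, the Lipschitz bounds for powers and the bounding of a shrunken coefficient through the unshrunken one appear in \cite{MPV}. The Taylor argument for the approximation error is classical; see, e.g., \cite{Hardle}. What we add is the use of positivity to handle factors that vary with the observation and depend on the whole sample.

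One hypothesis needs attention. The proof in \cite{MPV} applies a periodic approximation theorem to the warped target, whereas the printed assumptions only make the unwarped target smooth on $[0,1]$. Without smoothness of the periodized warped target, \eqref{eq:source} is false in general, already for $a=1$. We therefore prove a risk bound under the printed assumptions alone, in terms of the exact approximation error. It implies \eqref{eq:source} in every case in which \eqref{eq:source} is true (Remark \ref{rem:full}).

Section \ref{sec:est} defines the estimators and states the results. Section \ref{sec:examples} contains the counterexamples, and Section \ref{sec:conclusions} some final comments. The main proof is in \ref{app:main}, and the complementary results are proved in \ref{app:more}.

\section{Wavelet-based estimators}\label{sec:est}

\subsection{A brief review of periodized and warped wavelets}

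Let $\phi$ and $\psi$ be a Daubechies scaling function and wavelet. They are bounded and, after an integer shift, supported in $[0,L]$ for some integer $L$. For $j\ge0$ and $0\le k<2^j$, put
\[
\phi_{jk}(t)=\sum_{l\in\Z}2^{j/2}\phi\big(2^j(t+l)-k\big),\qquad t\in[0,1],
\]
and define $\psi_{jk}$ in the same way. For each $J\ge0$, the functions $\phi_{Jk}$ together with the $\psi_{jk}$, $j\ge J$, form an orthonormal basis of $L_2([0,1])$ \cite[Section 9.3]{Daubechies}. We write $V_J$ for the span of the $\phi_{Jk}$, and $\norm{\cdot}_p$ for the norm of $L_p([0,1])$. Directly from the definition,
\begin{equation}\label{eq:L1}
\norm{\phi_{Jk}}_1\le 2^{-J/2}\int_\R|\phi|.
\end{equation}

Let $H$ be a strictly increasing distribution function on $[0,1]$, with p.d.f.\ $h$ and inverse $H^*$. Expanding $f^a$ in the basis warped by $H$ amounts to expanding the \emph{warped target}
\[
r=f^a\circ H^*
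\]
in the ordinary basis. Its coefficients and its approximation error are
\[
c(u)=\int_0^1 r(t)u(t)\,dt,\qquad d_{jk}=c(\psi_{jk}),\qquad
\rho_J^2=\sum_{j\ge J}\sum_{k}d_{jk}^2 .
\]
Thus $\rho_J$ is the $L_2$ distance from $r$ to $V_J$. If $r$ is extended from $[0,1)$ with period one, then
\begin{equation}\label{eq:unfold}
d_{jk}=\int_{I_{jk}}r(t)\,2^{j/2}\psi(2^jt-k)\,dt,\qquad I_{jk}=2^{-j}[k,k+L].
\end{equation}

\subsection{Linear and regularized estimation}

For a function $u$ on $[0,1]$, let
\[
\hat c(u)=\frac{\hat\mu^a}{n}\sum_{i=1}^n\frac{u[H(Y_i)]\,\hat g^{a-1}(Y_i)\,h(Y_i)}{w^a(Y_i)} .
\]
The pilot $\hat g$ may be computed from the same sample, and it is not needed when $a=1$. For $0\le J_0\le J_1$, the linear and regularized estimators of \cite{MPV} are
\begin{align*}
\hat f^a_{J_0}(x)&=\sum_k\hat c(\phi_{J_0k})\,\phi_{J_0k}[H(x)],\\
\tilde f^a_{J_1}(x)&=\hat f^a_{J_0}(x)+\sum_{j=J_0}^{J_1-1}\sum_k\lambda_{jk}\,\hat c(\psi_{jk})\,\psi_{jk}[H(x)].
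\end{align*}
The multipliers $\lambda_{jk}\in[0,1]$ may depend on the data in any measurable way, so hard and soft thresholding are included. The linear estimator is the case $J_1=J_0$.

\subsection{Theoretical results}\label{sec:theory}

We measure accuracy by the mean integrated square error (MISE).

\begin{definition}
For an integer $m\ge1$, the Sobolev space $W_2^m$ consists of the functions $v$ on $[0,1]$ such that $v,\ldots,v^{(m-1)}$ are absolutely continuous and $\norm{v^{(m)}}_2<\infty$. The periodic space $W^m_{2,\mathrm{per}}$ consists of those $v\in W_2^m$ with $v^{(l)}(0)=v^{(l)}(1)$ for $0\le l<m$.
\end{definition}

\subsubsection*{Assumptions}
\begin{enumerate}
\item[(a1)] $a\ge1/2$, the p.d.f.\ $f$ lies between two positive constants, and $f^a\in W_2^m$ with $\norm{(f^a)^{(m)}}_2\le U$.
\item[(a2)] $w$ lies between two positive constants.
\item[(a3)] $H$ is non-random, and $h$ lies between two positive constants.
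\item[(a4)] $\int_\R t^l\psi(t)\,dt=0$ for $0\le l<m$.
\end{enumerate}
These are the assumptions of \cite{MPV}. The next two conditions are imposed only where indicated.
\begin{enumerate}
\item[(s)] $r\in W^m_{2,\mathrm{per}}$ and $\norm{r^{(m)}}_2\le U'$.
\item[(p)] If $a\ne1$, then $\hat g$ lies almost surely between two positive constants, and $\E\sup_y|\hat g(y)-g(y)|^2\le CD_n$. If $a=1$, we set $D_n=0$.
\end{enumerate}
Condition (s) is the smoothness used in the proof of \cite[Theorem 2]{MPV}. Condition (p) is weaker, for large $n$, than the almost sure bound assumed there.

We write $A\lesssim B$ if $A$ is at most $B$ times a constant depending only on $a$, $m$, the wavelet and the constants in the hypotheses, and $A\asymp B$ if also $B\lesssim A$. All bounds are therefore uniform over the densities that share those constants, and suprema over $f$ refer to such a class.

\begin{theorem}\label{thm:main}
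Suppose that (a1)--(a4) and (p) hold. For all $0\le J_0\le J_1$,
\begin{equation}\label{eq:main}
\rho_{J_1}^2\;\lesssim\;\E\norm{\tilde f^a_{J_1}-f^a}_2^2\;\lesssim\;D_n+\frac{2^{J_1}}{n}+\rho_{J_0}^2 .
\end{equation}
If (s) holds as well, then $\rho_J^2\lesssim2^{-2mJ}$ for all $J\ge0$.
\end{theorem}

The bounds in Theorems 1, 2, 4 and 5 of \cite{MPV} are all contained in the next statement.

\begin{corollary}\label{cor:source}
Suppose that (a1)--(a4) hold, and let $J_0\le J_1$ depend on $n$, with $2^{J_0}\asymp2^{J_1}$. If $a\ne1$, suppose that $\sup_y|\hat g(y)-g(y)|^2\le CD_n$ almost surely, where $C$ is a constant and $D_n\to0$. If $a=1$, let $D_n=0$. Then the MISE of $\tilde f^a_{J_1}$ tends to zero whenever $J_0\to\infty$ and $2^{J_1}/n\to0$. Under (s), for all large $n$,
\[
\sup_f\E\norm{\tilde f^a_{J_1}-f^a}_2^2\lesssim D_n+\frac{2^{J_1}}{n}+2^{-2mJ_1}.
\]
In particular, $J_1=J_0$ gives \eqref{eq:source}.
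\end{corollary}

\begin{remark}\label{rem:full}
No valid case of \eqref{eq:source} is lost. For the linear estimator, the same $\rho_{J_0}^2$ appears on both sides of \eqref{eq:main}. Hence, under (a1)--(a4) and (p), the bound \eqref{eq:source} holds on a class of densities if and only if $\sup_f\rho_{J_0}^2$ is at most a constant times its right-hand side.
\end{remark}

\begin{remark}
The condition $2^{J_1}/n\to0$ is not listed in Theorems 2 and 5 of \cite{MPV}. It follows from their condition $2^{J_1}D_n\to0$ when $D_n\gtrsim1/n$, and it cannot be dropped. Indeed, if $f=w=h=\hat g\equiv1$, the MISE of the linear estimator equals $(2^{J_0}-1)/n$.
\end{remark}

The remaining results are complements, and the proof of Theorem \ref{thm:main} does not use them. The first shows that the pilot only has to be accurate on average over the sample.

\begin{theorem}\label{thm:average}
Suppose that (a1)--(a4) hold and that $\hat g$ lies almost surely between two positive constants. Then \eqref{eq:main} holds with $D_n$ replaced by
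\[
\delta_n=\frac1n\sum_{i=1}^n\E\,|\hat g(Y_i)-g(Y_i)|^2 .
\]
\end{theorem}

For a concrete pilot, suppose that constants $0<b\le g\le B$ are known, and let
\begin{equation}\label{eq:pilot}
\check g(y)=\frac1n\sum_{i=1}^n\sum_k\phi_{J_0k}(Y_i)\phi_{J_0k}(y),\qquad
\hat g=\min\{B,\max\{b,\check g\}\}.
\end{equation}

\begin{corollary}\label{cor:rate}
Suppose that (a1)--(a4) and (s) hold, and that $g\in W^m_{2,\mathrm{per}}$ with $\norm{g^{(m)}}_2\le U''$. Let $n\ge2$, $J_0\le J_1$ and $2^{J_0}\asymp2^{J_1}\le n$. With the pilot \eqref{eq:pilot},
\[
\sup_f\E\norm{\tilde f^a_{J_1}-f^a}_2^2\lesssim\frac{2^{J_1}}{n}+2^{-2mJ_1}.
\]
\end{corollary}

The choice $2^{J_1}\asymp n^{1/(2m+1)}$ gives the rate $n^{-2m/(2m+1)}$ for every $a$. For $a\ne1$, Corollaries 1 and 2 of \cite{MPV} lead to the slower rate $(\log n/n)^{(2m-1)/(2m+1)}$. They use the untruncated pilot $\check g$, about which we make no claim. That pilot need not be positive, so $\check g^{a-1}$ need not be defined.

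\subsection{Some special cases}

We use here the standard inequality $\norm{v^{(l)}}_2\lesssim\norm{v}_2+\norm{v^{(m)}}_2$ for $v\in W_2^m$ and $0\le l\le m$ \cite[Chapter 5]{Adams}. Under (a1)--(a3), condition (s) holds in each of the following situations.
\begin{enumerate}
\item[(i)] $H(x)=x$ and $f^a\in W^m_{2,\mathrm{per}}$. Here $r=f^a$.
\item[(ii)] $m=1$ and $f(0)=f(1)$. Here $\norm{r'}_2^2=\int_0^1|(f^a)'|^2/h$.
\item[(iii)] $f^a\in W^m_{2,\mathrm{per}}$, and the periodic extension of $h$ is of class $C^{m-1}$. The chain rule gives (s), with $U'$ depending on $h$.
\item[(iv)] $a\ne1$ and $f^a$ is itself a p.d.f. Then $\int f^a=1=(\int f)^a$, so the equality case of Jensen's inequality gives $f\equiv1$ and $r\equiv1$.
\end{enumerate}
Case (iv) is what a literal reading of the Sobolev ball in \cite{MPV} requires when $a\ne1$. We have left this normalization out of (a1), since it was evidently not intended.

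When (s) is not available, the following bound can be used in \eqref{eq:main}.

\begin{proposition}\label{prop:general}
Under (a1)--(a4), $\rho_J^2\lesssim2^{-J}$ for all $J\ge0$.
\end{proposition}

\section{Counterexamples}\label{sec:examples}

The two examples below satisfy (a1)--(a4) but not \eqref{eq:source}. In both, $m\ge2$, $w\equiv1$ and $J_0=\lceil(\log_2n)/(2m+1)\rceil$. If $a\neq1$, we take $\hat g=g$ and $D_n=1/n$. The right-hand side of \eqref{eq:source} is then of order $2^{-2mJ_0}$, and $J_0$ runs through all large integers. By the lower bound in \eqref{eq:main}, it is enough to show that $2^{2mJ}\rho_J^2$ is unbounded.

\begin{example}[A non-periodic target]\label{ex:boundary}
Let $H(x)=x$ and $f^a(x)=\kappa(1+x)$, where $\kappa>0$ makes $f$ a p.d.f. Then $(f^a)^{(m)}=0$. On $(0,2)$, the periodic extension of $r$ equals $\kappa(1+t)-\kappa\1(t\ge1)$.

For $l\in\Z$, put $\beta_l=\int_l^\infty\psi$, which vanishes unless $0<l<L$. Some $\beta_l$ is non-zero. Otherwise the indicator of $[0,1]$ would be orthogonal in $L_2(\R)$ to every $\psi(2^j\cdot-k)$ with $j\ge0$ and $k\in\Z$. It would then equal, almost everywhere, a finite linear combination of integer shifts of $\phi$. This is impossible, because $\phi$ is continuous for Daubechies wavelets with at least two vanishing moments \cite[Chapter 7]{Daubechies}.

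For such an $l$, $2^J\ge L$ and $k=2^J-l$, \eqref{eq:unfold} and (a4) give $d_{Jk}=-\kappa\beta_l2^{-J/2}$. Hence $\rho_J^2\ge\kappa^2\beta_l^22^{-J}$. This also shows that Proposition \ref{prop:general} is sharp for $m\ge2$.
\end{example}

\begin{example}[A periodic target and a warping with a corner]
The function $\Psi(z)=\int_\R(s-z)_+\psi(s)\,ds$ is continuous and satisfies $\Psi''=\psi$. So $\Psi(z)\ne0$ for some non-integer rational $z$ with odd denominator. Let $t_0\in(0,1)$ be the fractional part of $z$. Then $k_J=2^Jt_0-z$ is an integer for infinitely many $J$.

Take $H^*$ piecewise linear with positive slopes and exactly one corner, at $t_0$. Take $f^a$ smooth, positive and periodic, affine with non-zero slope near $H^*(t_0)$, and close enough to a constant for (a1) to hold. Near $t_0$, the function $r$ is an affine function plus $\gamma(t-t_0)_+$, with $\gamma\ne0$. For all large $J$ with $k_J\in\Z$, \eqref{eq:unfold} and (a4) give $d_{Jk_J}=\gamma\Psi(z)2^{-3J/2}$. Hence $\rho_J^2\ge\gamma^2\Psi(z)^22^{-3J}$ infinitely often, while $2m\ge4$.
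\end{example}

\section{Conclusions and remarks}\label{sec:conclusions}

The risk bounds of \cite{MPV} follow from one inequality for weighted sample means, Lemma \ref{lem:key} below. The lemma involves neither wavelets nor smoothness. Summed over $N$ elements of any orthonormal system, it gives $ND_n+N/n$, the stochastic part of \eqref{eq:source}. For scaling functions, the small $L_1$ norms in \eqref{eq:L1} reduce $ND_n$ to $D_n$.

As in the theorems of \cite{MPV}, the warping here is non-random, and the best resolution level depends on $m$. Warping by the empirical distribution function, which is used in their numerical work, and data-driven levels are not covered.

\appendix

\section{Proof of the main result}\label{app:main}

\begin{lemma}\label{lem:key}
Under (a1)--(a3) and (p), every non-random $u\in L_2([0,1])$ satisfies
\[
\E|\hat c(u)-c(u)|^2\lesssim D_n\norm{u}_1^2+\frac{\norm{u}_2^2}{n}.
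\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\tilde r=\tilde f^a_{J_1}\circ H^*$. By (a3), the substitution $t=H(x)$ gives $\norm{\tilde f^a_{J_1}-f^a}_2\asymp\norm{\tilde r-r}_2$. The lower bound follows because $\tilde r\in V_{J_1}$.

Let $\mathcal B$ be the orthonormal basis of $V_{J_1}$ formed by the $\phi_{J_0k}$ and the $\psi_{jk}$ with $J_0\le j<J_1$. By convexity, $(\lambda x-d)^2\le(x-d)^2+d^2$ for $0\le\lambda\le1$. Parseval's identity then gives
\[
\norm{\tilde r-r}_2^2\le\sum_{u\in\mathcal B}|\hat c(u)-c(u)|^2+\rho_{J_0}^2 .
\]
The sum is the squared norm of the linear functional $\hat c-c$ on $V_{J_1}$, so it can be computed in the basis $\{\phi_{J_1k}\}$ instead. By Lemma \ref{lem:key} and \eqref{eq:L1}, its expectation is $\lesssim2^{J_1}(2^{-J_1}D_n+1/n)$. This proves \eqref{eq:main}.

Now assume (s), so that the periodic extension of $r$ has $m$ locally square integrable derivatives on $\R$. Let $P$ be its Taylor polynomial of degree $m-1$ at the left end of $I_{jk}$. On that interval, $|r-P|\le|I_{jk}|^{m-1}\int_{I_{jk}}|r^{(m)}|$. By (a4) we may replace $r$ by $r-P$ in \eqref{eq:unfold}, and the Cauchy--Schwarz inequality gives
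\begin{equation}\label{eq:taylor}
d_{jk}^2\le\int_{I_{jk}}(r-P)^2\le(L2^{-j})^{2m}\int_{I_{jk}}|r^{(m)}|^2 .
\end{equation}
For fixed $j$, the intervals $I_{jk}$ cover almost every point $L$ times modulo one. Hence $\rho_J^2\le L^{2m+1}\norm{r^{(m)}}_2^2\sum_{j\ge J}2^{-2mj}\lesssim2^{-2mJ}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:source}]
Let $a\ne1$. Since $g\asymp1$ and $D_n\to0$, we have $g/2\le\hat g\le2g$ almost surely for large $n$. Thus (p) holds for large $n$, as it does trivially for $a=1$. Apply Theorem \ref{thm:main}, noting that $\rho_J\to0$ and $2^{-2mJ_0}\asymp2^{-2mJ_1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $q=f^ah/g$, which is positive and bounded. By \eqref{eq:model},
\[
\hat c(u)=\frac1n\sum_{i=1}^nR_i\,q(Y_i)\,u[H(Y_i)],\qquad
R_i=\Big(\frac{\mu}{\hat\mu}\Big)^{-a}\Big(\frac{\hat g(Y_i)}{g(Y_i)}\Big)^{a-1}.
\]
Let $\bar c(u)$ be the same mean with every $R_i$ replaced by one. Its terms are i.i.d., and the substitution $t=H(y)$ gives
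\begin{equation}\label{eq:var}
\E\,\bar c(u)=c(u),\qquad \var\bar c(u)\le\norm{qf^a}_\infty\frac{\norm{u}_2^2}{n}.
\end{equation}

Both ratios in $R_i$ stay in a fixed compact subinterval of $(0,\infty)$, where powers are Lipschitz. Therefore
\begin{equation}\label{eq:ratio}
|R_i-1|\lesssim|\mu/\hat\mu-1|+|\hat g(Y_i)-g(Y_i)|,
\end{equation}
without the last term if $a=1$. Here $\mu/\hat\mu$ is the mean of the bounded i.i.d.\ variables $\mu/w(Y_i)$, whose expectation is one. So $\varepsilon=\max_i|R_i-1|$ satisfies $\varepsilon\lesssim1$ and $\E\varepsilon^2\lesssim D_n+1/n$.

Since $q>0$ and $r$ is bounded,
\begin{equation}\label{eq:positive}
|\hat c(u)-\bar c(u)|\le\varepsilon\,\bar c(|u|)\lesssim\varepsilon\norm{u}_1+\big|\bar c(|u|)-c(|u|)\big| .
\end{equation}
Square, take expectations, and apply \eqref{eq:var} to $|u|$ and to $u$. This gives
\[
\E|\hat c(u)-c(u)|^2\lesssim(D_n+1/n)\norm{u}_1^2+\norm{u}_2^2/n,
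\]
and the lemma follows because $\norm{u}_1\le\norm{u}_2$.
\end{proof}

\section{Proofs of the complementary results}\label{app:more}

Since $\phi$ is bounded and compactly supported,
\begin{equation}\label{eq:overlap}
\sum_k|\phi_{Jk}(t)|\lesssim2^{J/2},\qquad t\in[0,1].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:average}]
We keep the notation of the proof of Lemma \ref{lem:key} and sharpen \eqref{eq:positive}. For $u=\phi_{J_1k}$, put $A_k=\bar c(|u|)$, $\alpha_k=c(|u|)$ and
\[
S_k=\frac1n\sum_{i=1}^n(R_i-1)^2q(Y_i)\,\big|u[H(Y_i)]\big| .
\]
Write $|\hat c(u)-\bar c(u)|=\tau A_k$, with $\tau=0$ if $A_k=0$. Then $\tau\le\varepsilon\lesssim1$, and the Cauchy--Schwarz inequality gives $\tau^2A_k\le S_k$. Since $A_k^2\le2\alpha_kA_k+(A_k-\alpha_k)^2$,
\[
|\hat c(u)-\bar c(u)|^2\le2\alpha_kS_k+\varepsilon^2(A_k-\alpha_k)^2 .
\]
By \eqref{eq:L1}, $\alpha_k\lesssim2^{-J_1/2}$. So \eqref{eq:overlap} gives $\sum_k\alpha_kS_k\lesssim n^{-1}\sum_i(R_i-1)^2$, whose expectation is $\lesssim\delta_n+1/n$ by \eqref{eq:ratio}. Applying \eqref{eq:var} to $|u|$ and to $u$, we obtain
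\[
\sum_k\E|\hat c(\phi_{J_1k})-c(\phi_{J_1k})|^2\lesssim\delta_n+\frac{2^{J_1}}n .
\]
This replaces the use of Lemma \ref{lem:key} in the proof of Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
We use the usual leave-one-out comparison. Let $\check g_i$ be $\check g$ computed from the $n-1$ observations other than $Y_i$. By \eqref{eq:overlap}, the inner sum in \eqref{eq:pilot} is $\lesssim2^{J_0}$ in absolute value, so $|\check g-\check g_i|\lesssim2^{J_0}/n$. Truncation gives $|\hat g-g|\le|\check g-g|$, and $\check g_i$ is independent of $Y_i$. Therefore
\[
\E|\hat g(Y_i)-g(Y_i)|^2\lesssim\Big(\frac{2^{J_0}}n\Big)^2+B\,\E\norm{\check g_i-g}_2^2\lesssim\frac{2^{J_0}}n+2^{-2mJ_0}.
\]
The last step uses $2^{J_0}\le n$ and Theorem \ref{thm:main} for the density $g$, with $a=1$, $w\equiv1$ and $H(x)=x$. Insert this bound for $\delta_n$ into Theorem \ref{thm:average}, and use $\rho_{J_0}^2\lesssim2^{-2mJ_0}$.
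\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
By (a1) and (a3), $r$ is absolutely continuous on $[0,1]$, and $\norm{r'}_2\lesssim\norm{(f^a)'}_2\lesssim\norm{f^a}_2+U\lesssim1$. At level $j$, apply \eqref{eq:taylor} with $m=1$ to the intervals $I_{jk}\subset[0,1]$. Together they contribute $\lesssim2^{-2j}$ to $\sum_kd_{jk}^2$. There are fewer than $L$ other intervals, and for each of them \eqref{eq:unfold} gives $d_{jk}^2\le L2^{-j}\norm{r}_\infty^2$. Summing over $j\ge J$ completes the proof.
\end{proof}

\end{document}
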